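\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\es}{\varepsilon_*}
\newcommand{\kn}[1]{\|#1\|_{(k)}}

\begin{document}

\title{Dimension Limits of Penalized MT-Estimators for Poisson Regression with Rare Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformed M-estimators (MT-estimators) minimize a bounded loss, and the known lower bound $\es$ for their breakdown point is small when most responses are zero. We show that $\es$ also determines how many covariates they can handle when there are no outliers. We study global minimizers in Poisson regression with $p$ standard normal covariates, slopes of fixed norm, a free intercept and mean count $\nu\to0$, under regularity conditions on the loss. For the usual $\rho$-functions, $\es\asymp\nu^2$. Let $k\le p/2$ slopes be nonzero and of equal size, and let $s=k\log(ep/k)$ satisfy $\log^2(1/\nu)\ll s\le n\nu$. Then relative $\ell_1$ and $\ell_2$ errors that both tend to zero require $n\gtrsim s/\{\es\log^2(1/\es)\}$, for every symmetric monotone penalty and for the sign penalty, however they are tuned. A constrained MT-estimator attains this order, whereas constrained maximum likelihood needs only $n\gg s/\nu$. Without a penalty, when $n\es\to\infty$ and under one further condition on the loss, we find the exact constant $\omega_c$ such that the estimator passes from consistency to divergence at $p=\omega_c\,n\es\log(1/\es)$.
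\end{abstract}

\section{Introduction}\label{sec:intro}

Generalized linear models are often fitted to counts of rare events with many candidate covariates. Since maximum likelihood (ML) is sensitive to outliers, robust methods replace the deviance by a bounded loss. The MT-estimators of \citet{VY14} apply such a loss to a transformed response, and \citet{AVY19} designed starting values for the search of its global minimum. \citet{VA23} added a general penalty in order to treat high-dimensional data. For a fixed parameter of fixed dimension, they obtained consistency, rates of convergence and, for SCAD and MCP, the oracle property. They also extended to a class of penalties a lower bound $\es$ for the asymptotic breakdown point, and pointed out that it is small when zeros are very likely. The same occurs with the estimators recently proposed by \citet{VY26}. In both papers this is discussed as a question of resistance to outliers.

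It is natural to ask how far the fixed-dimensional theory can be extended. Upper bounds for nonconvex losses in growing dimension are given by \citet{Loh17}, \citet{MBM18}, \citet{BP22} and \citet{BBC23}, and \citet{MS26} describe the local minima when $p$ is proportional to $n$. These works do not determine how the sample size must depend on the event rate. Thresholds for the existence of an estimator are known for convex losses; see \citet{CS20} and \citet{KB25}. Rare events are studied in fixed dimension by \citet{Owen07} and \citet{GL21}. Lower bounds that hold for whole classes of penalties were obtained for least squares by \citet{ZWJ17}, using special designs, and by \citet{Bellec18}, using convexity of the penalty. The obstruction found here is caused by the loss, and it appears with independent normal covariates.

We consider Poisson regression with such covariates, slopes of fixed norm and $\nu=\E y\to0$. The data follow the model exactly, the intercept is not penalized, and all estimators are global minimizers. Under the conditions on the loss in Section~\ref{sec:MT} we prove the following, where $k$ bounds the number of nonzero slopes and $s=k\log(ep/k)$.
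\begin{enumerate}
\item Suppose that $k\le p/2$ slopes are nonzero and of equal size, and that $\log^2(1/\nu)\ll s\le n\nu$. If $s$ exceeds a large multiple of $n\es\log^2(1/\es)$, the relative $\ell_1$ or $\ell_2$ error stays bounded away from zero. This holds for all symmetric monotone penalties, including elastic net, bridge, SCAD and MCP, and for the sign penalty, with arbitrary data-driven tuning.
\item If $s$ is below a small multiple of the same quantity, the MT-estimator constrained in sparsity and norm is consistent. Under the same constraints ML is consistent whenever $s=o(n\nu)$.
\item If $n\es\to\infty$ and the additional condition B3 holds, the unpenalized MT-estimator has a sharp transition at $p=\omega_c\,n\es\log(1/\es)$, with an explicit $\omega_c$.
\end{enumerate}
For the usual $\rho$-functions $\es\asymp\nu^2$. Thus, up to logarithms, the MT-estimator needs $1/\nu$ events per variable, while ML only needs this number to diverge. We are not aware of earlier bounds of this kind for bounded losses.

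The reason is simple. Compared with predicting zero for every observation, the true parameter lowers the total loss by only about $n\es$. Fitting a single positive count lowers it by a constant, and in high dimension many positive counts can be fitted while the zeros are left almost untouched. A related fact is that a typical set of about $p/\{2\log(n/p)\}$ Gaussian points spans a face of their convex hull \citep{DT09}. The exact threshold depends on the best set of positive counts, which turns out to be about $5.36$ times larger for the usual $\rho$-functions. We find it by a second moment argument, truncated as for the generalized random energy model \citep{Derrida85} and combined with concentration as in \citet{Frieze90}.

Section~\ref{sec:MT} describes the model and the loss, and Section~\ref{sec:pen} the penalties. The theorems are stated in Section~\ref{sec:res} and their scope is discussed in Section~\ref{sec:concl}. Appendix~\ref{sec:proofs} gives the proofs.

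\section{MT-estimators for rare counts}\label{sec:MT}

Let $(y_i,\z_i)$, $1\le i\le n$, be independent copies of $(y,\z)$, where
\begin{equation}\label{eq:model}
\z\sim N_p(\mathbf 0,\mathbf I),\qquad y\mid\z\sim\mathcal P(\mu),\qquad \mu=\exp(\beta_{*0}+\z^\top\bb_*).
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm. The dimension and the parameters may depend on $n$, but $b=\|\bb_*\|>0$ is fixed, and
\[
\nu=\E y=\exp(\beta_{*0}+b^2/2)\longrightarrow0 .
\]
Fix a transformation $t$ and a function $\rho$, into which the known scale is absorbed. Put $m(\mu)=\arg\min_v\E_\mu\rho(t(y)-v)$, where $\E_\mu$ refers to $y\sim\mathcal P(\mu)$. The MT-estimator minimizes
\[
L_n(\beta_0,\bb)=\frac1n\sum_{i=1}^n\rho\bigl(t(y_i)-m(\exp(\beta_0+\z_i^\top\bb))\bigr).
\]
We use the following assumptions.
\begin{itemize}
\item[A1] $t$ is strictly increasing and $t(0)=0$.
\item[A2] $m$ is uniquely defined, continuous and strictly increasing on $(0,\infty)$.
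\item[B1] $\rho$ is even and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\sup\rho=1$. Its derivative $\psi$ is bounded and continuous, and $\psi(t(1))>0$.
\item[B2] $\psi(v)\sim\kappa v^{1/\gamma}$ as $v\downarrow0$, for some $\kappa>0$ and $\gamma\in(0,1]$.
\end{itemize}
The exact constant in Theorem~\ref{teo:sharp} also requires
\begin{itemize}
\item[B3] $m$ takes the value $t(1)$, and $\rho(t(2))\le2\rho(t(1))$.
\end{itemize}
The condition $t(0)=0$ is only a normalization. The properties of $m$ in A2 and B3 belong to the framework of \citet{VY14} and \citet{VA23}, in which $m$ has range $(0,\infty)$ for $t(y)=\sqrt y$, and we take them as assumptions. With this $t$, the other conditions hold with $\gamma=1$ for $\rho(v)=1-(1-v^2/c^2)_+^{l}$, where $c>1$ and $l\in\{3,4\}$. These are the bisquare and the smoother variant used in those papers. The inequality in B3 follows from the concavity of $\rho(\sqrt{\cdot})$. Values $\gamma<1$ allow $\rho$-functions that are flatter at the origin.

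The breakdown bound that those papers give for the Poisson model is
\[
\es=\frac{D_*}{1+D_*},\qquad D_*=\E\rho(t(y))-\E\rho(t(y)-m(\mu)).
\]
Lemma~\ref{lem:loss} shows that
\begin{equation}\label{eq:eps}
\es\sim\Gamma_*\nu^{1+\gamma},\qquad
\Gamma_*=\frac{A\,e^{\gamma(1+\gamma)b^2/2}}{\gamma(1+\gamma)},\qquad
A=\gamma\kappa^{-\gamma}\psi(t(1))^{1+\gamma}.
\end{equation}

\section{Penalized MT-estimators}\label{sec:pen}

A penalized MT-estimator $(\hat\beta_0,\hat\bb)$ is a global minimizer of $L_n(\beta_0,\bb)+P(\bb)$. We allow any $P:\R^p\to[0,\infty]$ of one of the following two types.
\begin{itemize}
\item[P1] (Symmetric monotone penalty.) $P(\mathbf 0)<\infty$, and $P(\bb)\le P(\bb')$ whenever $|\beta|_{(l)}\le|\beta'|_{(l)}$ for all $l$. Here $|\beta|_{(l)}$ is the $l$-th largest absolute entry of $\bb$.
\item[P2] (Sign penalty.) $P(\mathbf 0)=0$, and $P(\bb)=\lambda\|\bb\|_1/\|\bb\|$ for $\bb\ne\mathbf 0$, with $\lambda\ge0$.
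\end{itemize}
Elastic net, bridge, SCAD and MCP satisfy P1 for all values of their parameters. So does the penalty that is zero on
\[
\Theta(k,R)=\{\bb:\ \bb\text{ has at most $k$ nonzero entries and }\|\bb\|\le R\}
\]
and infinite elsewhere. When $\bb_*$ has at most $k$ nonzero entries, we put
\[
s=k\log(ep/k),\qquad \kn{\h}=\max\{\|\h\|,\ \|\h\|_1/\sqrt k\}.
\]
If $\bb_*$ has $k$ nonzero entries of equal size, then $\kn{\hat\bb-\bb_*}/b$ is the larger of the relative $\ell_1$ and $\ell_2$ errors. If $k=p$, then $s=p$ and $\kn{\h}=\|\h\|$.

\section{Asymptotic results}\label{sec:res}

Model \eqref{eq:model} is assumed throughout. We abbreviate ``with probability tending to one'' by w.h.p.

\subsection{A lower bound for penalized estimators}

\begin{theorem}[Inconsistency]\label{teo:lower}
Assume A1, A2, B1 and B2. There are $c_0,\delta_0>0$, depending only on $t$, $\rho$ and $b$, with the following property. Let $p\ge2k$, and let $\bb_*$ have $k$ entries equal to $\pm b/\sqrt k$ and all others zero. Suppose that $s/\log^2(1/\nu)\to\infty$, that $s\le n\nu$, and that
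\[
n\es\log^2(1/\es)\le c_0\,s .
\]
Then w.h.p., simultaneously for all $P$ satisfying P1 or P2, every global minimizer of $L_n+P$ has $\kn{\hat\bb-\bb_*}>\delta_0$.
\end{theorem}

\begin{remark}
The event in the theorem does not depend on $P$. Hence it covers random tuning parameters, even when they are chosen with knowledge of $\bb_*$. The proof constructs one vector, supported on inactive covariates, that has a smaller objective value than all vectors near $\bb_*$. If $p=O(k)$, or if $\hat\bb$ has $O(k)$ nonzero entries, the Euclidean error alone stays bounded away from zero.
\end{remark}

\begin{remark}\label{rem:example}
Let $\gamma=1$, $\nu=n^{-1/2}$, $p=n$ and $k=\lceil\log^2n\rceil$. Then $s\asymp\log^3n$ and $n\es\asymp1$, so Theorem~\ref{teo:lower} applies. The sample contains about $\sqrt n$ positive counts and no outliers, and only $\lceil\log^2 n\rceil$ covariates are active, yet all these penalized MT-estimators fail.
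\end{remark}

\subsection{Consistency}

The order in Theorem~\ref{teo:lower} is the right one, and ML is not subject to it.

\begin{theorem}[Consistency]\label{teo:upper}
Fix $R\ge b$ and let $\bb_*$ have at most $k$ nonzero entries, where $1\le k\le p$.
\begin{enumerate}
\item[(a)] Assume A1, A2, B1 and B2. There is $C_0$, depending only on $t$, $\rho$, $b$ and $R$, such that if $n\es\log^2(1/\es)\ge C_0s$, then a minimizer of $L_n$ over $\R\times\Theta(k,R)$ exists w.h.p.\ and $\kn{\hat\bb-\bb_*}\xrightarrow{p}0$.
\item[(b)] If $n\nu/s\to\infty$, the same conclusion holds for the ML estimator over $\R\times\Theta(k,R)$. When $k=p$, it also holds for the unconstrained ML estimator.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of Theorem~\ref{teo:lower}, the best penalty in our class therefore needs
\[
n\asymp\frac{s}{\nu^{1+\gamma}\log^2(1/\nu)}
\]
observations. Flattening $\rho$ at the origin reduces $\gamma$, but the ratio of this sample size to $s/\nu$ diverges for every $\gamma>0$. In Remark~\ref{rem:example}, constrained ML is consistent.
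\end{remark}

\subsection{The exact threshold without a penalty}

Let $\xi$ be the unique root in $(1,\infty)$ of
\[
\xi=(1+\gamma)(1+\log\xi),\qquad\text{and put}\qquad \omega_c=\frac{2}{\xi\,\rho(t(1))}.
\]
For $\gamma=1$ we have $\xi\approx5.357$.

\begin{theorem}[Sharp threshold]\label{teo:sharp}
Assume A1, A2 and B1--B3. Suppose that $n\es\to\infty$ and
\[
\frac{p}{n\es\log(1/\es)}\longrightarrow\omega\in(0,\infty).
\]
\begin{enumerate}
\item[(a)] If $\omega<\omega_c$, then $L_n$ has a global minimizer w.h.p.\ and $\|\hat\bb-\bb_*\|\xrightarrow{p}0$.
\item[(b)] If $\omega>\omega_c$, then for every fixed $R$, w.h.p.\ $L_n$ has no global minimizer with $\|\bb\|\le R$.
\end{enumerate}
\end{theorem}

\begin{remark}
On both sides of the threshold $n\nu/p\to\infty$, so ML is consistent. Moreover, Theorem~\ref{teo:upper}(a) with $k=p$ and $R>b$ shows that $L_n$ has a consistent local minimizer. In case (b), a successful global search discards it.
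\end{remark}

\begin{remark}
Theorem~\ref{teo:sharp} also limits the oracle property. Let $p$ be arbitrary, and suppose that the hypotheses of (b) hold with the number of active covariates in place of $p$. Then the MT-estimator that knows the active set diverges or does not exist. Furthermore, w.h.p.\ no global minimizer for SCAD or MCP has the correct support, norm at most $R$, and all its nonzero entries in the flat part of the penalty. Indeed, such a vector has the largest penalty possible on the active set, and by (b) it does not minimize $L_n$ there.
\end{remark}

\section{Conclusion}\label{sec:concl}

For rare counts and normal covariates, the breakdown bound $\es$ governs the behavior of MT-estimators on clean data. Without a penalty the dimension can grow up to $\omega_c\,n\es\log(1/\es)$. In the sparse setting of Theorem~\ref{teo:lower}, the best symmetric monotone penalty allows $k\log(ep/k)$ to reach the order $n\es\log^2(1/\es)$ and no more. This is compatible with the results of \citet{VA23}, where $p$ and $\nu$ are fixed, and it shows how far they can be made uniform in these two quantities.

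The lower bounds concern global minimizers, which is how the estimators are defined. They do not describe the output of a particular iterative algorithm. We have also not treated coordinate-specific adaptive penalties, weights on the covariates, or the lower bound in the range $s=O(\log^2(1/\nu))$.

\appendix

\section{Proofs}\label{sec:proofs}

Put
\[
L=\log(1/\nu),\qquad M=n\nu,\qquad J=n\nu^{1+\gamma},\qquad f(\eta)=\min(1,e^\eta),
\]
and write intercepts as $\beta_0=\log\nu+a$. Define the gain over the zero fit by
\[
g(y,\eta)=\rho(t(y))-\rho(t(y)-m(e^\eta)),\qquad G(\beta_0,\bb)=\sum_{i=1}^ng(y_i,\beta_0+\z_i^\top\bb).
\]
Since $nL_n+G$ does not depend on the parameter, minimizing $L_n$ is the same as maximizing $G$. Note that $-1\le g(y,\eta)\le\rho(t(y))\le1$.

Positive constants $c,C$ may change from line to line. They depend only on $t$, $\rho$ and $b$, and in Lemma~\ref{lem:bounded} and its applications also on the radius. Inequalities are asserted for large $n$. The letter $Z$ denotes a standard normal variable, and $\bar\Phi(v)=\PP(Z>v)$.

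The component of $\z$ orthogonal to $\bb_*$ is independent of $(y,\z^\top\bb_*)$. If $\varphi$ is the density of $\z$, the bound $\PP(y\ge r\mid\z)\le\mu^r$ gives
\begin{equation}\label{eq:tilt}
\begin{aligned}
\PP(y\ge1\mid\z)\varphi(\z)&\le\nu\,\varphi(\z-\bb_*),\\
\PP(y\ge2\mid\z)\varphi(\z)&\le e^{b^2}\nu^2\varphi(\z-2\bb_*).
\end{aligned}
\end{equation}
It also gives $\#\{i:y_i\ge r\}=O_\PP(n\nu^r)$. If $M\to\infty$, Chebyshev's inequality shows that both $\#\{i:y_i=1\}$ and $\#\{i:y_i\ge1\}$ are $M(1+o_\PP(1))$.

We use the following published facts.
\begin{itemize}
\item[F1] A $1$-Lipschitz function of a standard normal vector exceeds its mean by $v$ with probability at most $e^{-v^2/2}$, and likewise for the lower tail \citep{LT91}.
\item[F2] If $\mathbf W$ is a $j\times p$ standard normal matrix, then $\E\sup_{\kn{\h}\le1}\|\mathbf W\h\|\le\sqrt j+C\sqrt s$. This is Chevet's inequality in the form of \citet{Gordon85}, with the width bound of \citet{PV13}.
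\item[F3] For $j\le d$, the smallest singular value of a $j\times d$ standard normal matrix is at least $\sqrt d-\sqrt j-v$ with probability at least $1-e^{-v^2/2}$ \citep{DS01}.
\item[F4] Consider a class of sets of VC dimension at most $v\le n$, and let $\Delta=Cv\log(en/v)$ with a suitable absolute $C$. With probability at least $1-2e^{-v}$, every set $E$ of the class contains between $n\PP(E)/2-\Delta$ and $2n\PP(E)+\Delta$ sample points. This follows from Theorem 5.1 of \citet{BBL05} and Sauer's lemma.
\end{itemize}

\subsection{The loss at small means and bounded slopes}

Assumptions A1, A2, B1 and B2 are in force from now on, except in the proof of Theorem~\ref{teo:upper}(b), which does not need them.

\begin{lemma}\label{lem:loss}
As $\eta\to-\infty$,
\begin{equation}\label{eq:exp}
g(1,\eta)\sim\frac A\gamma e^{\gamma\eta},\qquad -g(0,\eta)\sim\frac A{1+\gamma}e^{(1+\gamma)\eta}.
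\end{equation}
The function $-g(0,\cdot)$ is nondecreasing, and for all $y$ and $\eta$,
\begin{equation}\label{eq:bounds}
|g(y,\eta)|\le Cf(\eta)^\gamma,\qquad cf(\eta)^{1+\gamma}\le-g(0,\eta)\le Cf(\eta)^{1+\gamma}.
\end{equation}
Moreover \eqref{eq:eps} holds, and if $M\to\infty$ then $G(\beta_{*0},\bb_*)=J(\Gamma_*+o_\PP(1))$.
\end{lemma}

\begin{proof}
Write $m=m(\mu)$. Comparison with $v=0$ in the definition of $m$ gives $e^{-\mu}\rho(m)\le\mu$, so $m\to0$ as $\mu\to0$. The first order condition $\E_\mu\psi(t(y)-m)=0$ reads
\[
\psi(m)=\mu\,\psi(t(1)-m)+O(\mu^2)\sim\mu\,\psi(t(1)).
\]
Hence $m\sim(\mu\psi(t(1))/\kappa)^\gamma$, and by A2, $m$ is positive everywhere. With $\mu=e^\eta$ we have $g(1,\eta)\sim\psi(t(1))m$ and $-g(0,\eta)=\rho(m)\sim\gamma m\psi(m)/(1+\gamma)$. This is \eqref{eq:exp}. Next, $|g|\le\min(1,m\sup|\psi|)$, and $\rho(m(e^\eta))$ is positive, nondecreasing and at most one. Together with the asymptotics this gives \eqref{eq:bounds}.

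In model \eqref{eq:model}, $\mu/\nu$ has the law of $e^{bZ-b^2/2}$, and $D_*=\E g(y,\log\mu)$. The values $y\ge2$ contribute $O(\nu^{2+\gamma})$. By dominated convergence,
\[
D_*/\nu^{1+\gamma}\longrightarrow A\Bigl(\frac1\gamma-\frac1{1+\gamma}\Bigr)\E e^{(1+\gamma)(bZ-b^2/2)}=\Gamma_* .
\]
Finally, by \eqref{eq:bounds} the variance of $G(\beta_{*0},\bb_*)$ is at most $Cn\nu^{1+2\gamma}=CJ^2/M$.
\end{proof}

Thus at small means the loss behaves like the density power divergence of \citet{BHHJ98}, applied to intensities. The next lemma bounds the extra gain available from fitting individual counts.

\begin{lemma}\label{lem:bounded}
Let $\bb_*$ have at most $k$ nonzero entries, let $M\to\infty$ and $s\le M$, and fix $R$. The following bounds hold uniformly over all $\bb$ with $\delta:=\kn{\bb-\bb_*}\le R$.
\begin{enumerate}
\item[(a)] W.h.p., $\sup_{\beta_0}G(\beta_0,\bb)\le CJ+C\delta^2s/L^2$.
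\item[(b)] If $s/M\to0$, then
\[
\sup_{\beta_0}G(\beta_0,\bb)\le J\bigl\{\Gamma_*e^{-\gamma(1+\gamma)\|\bb-\bb_*\|^2/2}+o_\PP(1)\bigr\}+C\delta^2s/L^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: order statistics.} W.h.p.\ there are at most $2M$ positive counts. For $1\le j\le2M$, put $\ell_j=\{\log(2eM/j)\}^{1/2}\ge1$. Fix a set $S$ of $j$ indices. By \eqref{eq:tilt}, F1 and F2, the probability that $y_i\ge1$ for all $i\in S$ and
\[
\sup_{\kn{\h}\le1}\Bigl\{\sum_{i\in S}(\z_i^\top\h)^2\Bigr\}^{1/2}>C\sqrt s+(1+b)\sqrt j+2\sqrt j\,\ell_j
\]
is at most $\nu^j(2eM/j)^{-2j}$. Summing over $S$ and $j$ gives at most $\sum_{j\le2M}(2eM/j)^{-j}$. This tends to zero, since each term tends to zero and is at most $e^{-j}$. Hence, w.h.p., for all $\h$ and $j$, the $j$-th largest value of $|\z_i^\top\h|$ among the positive counts is at most
\begin{equation}\label{eq:order}
C_1\kn{\h}\bigl(\sqrt{s/j}+\ell_j\bigr),
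\end{equation}
where $C_1$ is a constant.

\emph{Step 2: positive counts with a large linear predictor.} Let $\h=\bb-\bb_*$. Rank the positive counts by decreasing $|\z_i^\top\h|$, and let $j(i)$ be the rank of $i$. Put $V_i=|\z_i^\top\bb_*|+C_1R\,\ell_{j(i)}$. By \eqref{eq:order},
\[
\z_i^\top\bb\le V_i+C_1\delta\sqrt{s/j(i)}.
\]
The sum of $e^{4|\z_i^\top\bb_*|}$ over the positive counts has mean and variance $O(M)$. Also $e^{4C_1R\ell_j}\le C(M/j)^{1/2}$. By the Cauchy--Schwarz inequality, w.h.p.\ $\sum_ie^{2V_i}\le CM$, whatever the ranking.

Let $\beta_0\le-L/4$ and $T\ge0$, and note that $Me^{\gamma\beta_0}=Je^{\gamma a}$. Put $j_0=(16C_1\delta/L)^2s$ and $j_1=(C_1\delta)^2s$. We bound the sum of $|g|$ over three groups of positive counts.

The ranks $j\le j_0$ contribute at most $j_0$.

For $j_0<j\le j_1$ we have $\z_i^\top\bb\le V_i+L/16$, so by \eqref{eq:bounds},
\[
|g|\le Ce^{\gamma\beta_0}e^{V_i}\nu^{-\gamma/16}\le Ce^{\gamma\beta_0}\bigl(e^{2V_i}/L+L\nu^{-\gamma/8}\bigr).
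\]
These ranks contribute at most $CJe^{\gamma a}/L+Cj_1L\nu^{\gamma/8}$, and $L\nu^{\gamma/8}=o(L^{-2})$.

For $j>j_1$ we have $\z_i^\top\bb\le V_i+1$. If also $\z_i^\top\bb>T$, then $|g|\le Ce^{\gamma\beta_0}e^{-T}e^{2V_i}$.

Adding the three bounds,
\begin{equation}\label{eq:tail}
\sum_{y_i\ge1,\ \z_i^\top\bb>T}|g(y_i,\beta_0+\z_i^\top\bb)|\le C\delta^2s/L^2+CJe^{\gamma a}(e^{-T}+1/L).
\end{equation}

\emph{Step 3: proof of (a).} Since $s=o(n)$, F1 and F2 show that w.h.p.\ $\sum_{i\le n}(\z_i^\top\bb)^2\le4n\kn{\bb}^2$ for all $\bb$. As $\kn{\bb}\le b+R$, at least $n/2$ of the zeros have $|\z_i^\top\bb|\le4(b+R)$. By \eqref{eq:bounds}, the zeros contribute at most $-cnf(\beta_0)^{1+\gamma}$ to $G$.

If $\beta_0>-L/4$, it follows that $G\le2n\nu-cn\nu^{1/2}<0$. If $\beta_0\le-L/4$, the positive counts with $\z_i^\top\bb\le0$ contribute at most $CJe^{\gamma a}$, and \eqref{eq:tail} with $T=0$ gives
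\[
G\le J\bigl(Ce^{\gamma a}-ce^{(1+\gamma)a}\bigr)+C\delta^2s/L^2 .
\]
This proves (a). It also shows that there is a constant $a_0$ such that $G\le C\delta^2s/L^2$ for all $a>a_0$. In (b) we may therefore assume $a\le a_0$.

\emph{Step 4: proof of (b).} For a fixed bounded Lipschitz function $\chi$, uniformly over $\kn{\bb}\le b+R$,
\begin{align}
\sum_{i\le n}\I_{\{y_i=1\}}\chi(\z_i^\top\bb)&=n\E\bigl[\I_{\{y=1\}}\chi(\z^\top\bb)\bigr]+O_\PP(\sqrt{Ms}),\label{eq:ulln1}\\
\sum_{i\le n}\chi(\z_i^\top\bb)&=n\E\chi(\z^\top\bb)+O_\PP(\sqrt{ns}).\label{eq:ulln2}
\end{align}
To see \eqref{eq:ulln1}, subtract $\chi(0)$, which costs $O_\PP(\sqrt M)$. The symmetrization and contraction inequalities \citep{LT91} then bound the expected supremum of the error by a multiple of $\E\sup_{\bb}|\sum_i\sigma_i\I_{\{y_i=1\}}\z_i^\top\bb|$, where the $\sigma_i$ are independent random signs. The components of the $\z_i$ along $\bb_*$ contribute $O(\sqrt M)$, by their second moment. The orthogonal components are conditionally normal and contribute $O(\sqrt{Ms})$, by F2 with $j=1$. The proof of \eqref{eq:ulln2} is the same.

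Fix $T$. The expansions \eqref{eq:exp} hold uniformly for $\eta\le\log\nu+a_0+T$. Apply \eqref{eq:ulln1} with $\chi(v)=e^{\gamma\min(v,T)}$, and then \eqref{eq:tilt}. The observations with $y_i=1$ and $\z_i^\top\bb\le T$ contribute at most
\[
J\bigl\{(A/\gamma)\,U_1e^{\gamma a}+o_\PP(1)\bigr\},\qquad U_1=\exp\bigl(\gamma\bb^\top\bb_*+\gamma^2\|\bb\|^2/2\bigr).
\]
Those with $y_i\ge2$ and $\z_i^\top\bb\le T$ contribute $O_\PP(n\nu^{2+\gamma})=o_\PP(J)$. The other positive counts are covered by \eqref{eq:tail}.

For the zeros, replacing $\z_i^\top\bb$ by $\min(\z_i^\top\bb,T)$ can only increase $g$. All but $o_\PP(n)$ observations are zeros, so by \eqref{eq:exp} and \eqref{eq:ulln2} they contribute at most
\[
-J\Bigl\{\frac{A}{1+\gamma}e^{(1+\gamma)a}\,\E e^{(1+\gamma)\min(\z^\top\bb,T)}-o_\PP(1)\Bigr\}.
\]
As $T\to\infty$, the expectation converges to $U_0=\exp\{(1+\gamma)^2\|\bb\|^2/2\}$, uniformly for bounded $\|\bb\|$. Since $T$ is arbitrary,
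\[
G\le J\Bigl\{\frac A\gamma U_1e^{\gamma a}-\frac A{1+\gamma}U_0e^{(1+\gamma)a}+o_\PP(1)\Bigr\}+C\delta^2s/L^2 .
\]
The difference in braces is largest at $e^a=U_1/U_0$, where it equals
\[
\frac{A\,U_1^{1+\gamma}U_0^{-\gamma}}{\gamma(1+\gamma)}=\Gamma_*e^{-\gamma(1+\gamma)\|\bb-\bb_*\|^2/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the results on penalized estimators}

By \eqref{eq:eps}, $n\es\log^2(1/\es)\sim(1+\gamma)^2\Gamma_*JL^2$.

\begin{proof}[Proof of Theorem~\ref{teo:lower}]
\emph{Construction of a competitor.} Let $j=\lfloor c_1^2s/L^2\rfloor$, with $c_1$ specified below. Then $j\to\infty$ and $j=o(M)$. Condition on the responses. We may assume that at least $j$ of them equal one and that at most $2M$ are positive. Let $S$ consist of the first $j$ indices with $y_i=1$, and let $\bar\z$ be the mean of the $\z_i$ over $S$. The inactive coordinates of all the $\z_i$ are still independent and standard normal.

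Put $k'=\lceil k/2\rceil$. Choose the $k'$ inactive coordinates $l$ with the largest $|\bar z_l|$. Set $\beta^\circ_l=\operatorname{sign}(\bar z_l)\,b/(2\sqrt k)$ on these coordinates and $\beta_l^\circ=0$ elsewhere. The norm $\sigma=\|\bb^\circ\|\le b/2$ is not random.

The inactive coordinates contain $k'$ disjoint blocks of size $\lfloor p/(2k)\rfloor$. In each block, the largest value of $\sqrt j\,|\bar z_l|$ has mean at least $c\{\log(ep/k)\}^{1/2}$. Thus $\sqrt j\,\bar\z^\top\bb^\circ$ has mean at least $2c_1\sqrt s$, where $c_1>0$ depends only on $b$. This defines $c_1$. The same variable is a $(b/2)$-Lipschitz function of the inactive coordinates of $\sqrt j\,\bar\z$. By F1, w.h.p.
\begin{equation}\label{eq:lift}
\bar\z^\top\bb^\circ\ge c_1\sqrt{s/j}\ge L .
\end{equation}
By \eqref{eq:exp} there is $\eta_0\le0$ such that $g(1,\eta)\ge ce^{\gamma\eta}$ for $\eta\le\eta_0$. For a constant $T\ge b$, set $\beta_0^\circ=\eta_0-T-\bar\z^\top\bb^\circ$. On the event \eqref{eq:lift}, $\beta_0^\circ\le\log\nu$.

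\emph{Gain of the competitor.} Condition also on the inactive coordinates of $\bar\z$. The linear predictors on $S$ have the joint law of $\eta_0-T+\sigma(Z_i-\bar Z)$, where $Z_1,\dots,Z_j$ are independent standard normal variables with mean $\bar Z$. By the law of large numbers, w.h.p.\ at least $j/2$ of them lie in $[\eta_0-2T,\eta_0]$, and at most $je^{-2T^2/b^2}$ exceed $\eta_0$. So $S$ contributes at least
\[
j\bigl(ce^{-2\gamma T}-e^{-2T^2/b^2}\bigr)=c_2j,
\]
where we fix $T$ so large that $c_2>0$.

Outside $S$, the linear predictors are independent $N(\beta_0^\circ,\sigma^2)$. By \eqref{eq:bounds}, the mean of $|g|$ is at most $C\nu^{1+\gamma}$ for a zero and at most $C\nu^\gamma$ for a positive count. The sum of these $|g|$ therefore has mean at most $CJ$. Its variance is also at most $CJ=O(j)$, because $|g|\le1$. Hence
\[
G(\beta_0^\circ,\bb^\circ)\ge c_2j-CJ-o_\PP(j).
\]
By hypothesis $J\le Cc_0s/L^2$. Lemma~\ref{lem:bounded}(a) with $R=b$ now shows that, if $c_0$ and $\delta_0\le b/10$ are small enough, then w.h.p.
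\begin{equation}\label{eq:beat}
G(\beta_0^\circ,\bb^\circ)>G(\beta_0,\bb)\quad\text{for all $\beta_0$ and all $\bb$ with }\kn{\bb-\bb_*}\le\delta_0 .
\end{equation}

\emph{Penalty of the competitor.} Let $\kn{\bb-\bb_*}\le b/10$. At most $k/25$ entries of $\bb-\bb_*$ exceed $b/(2\sqrt k)$ in absolute value. So at least $k'$ entries of $\bb$ have absolute value at least $b/(2\sqrt k)$, and $P(\bb^\circ)\le P(\bb)$ under P1.

Under P2, $P(\bb^\circ)=\lambda\sqrt{k'}$. For $k\ge2$ we have $\|\bb\|_1/\|\bb\|\ge(9/11)\sqrt k\ge\sqrt{2k/3}\ge\sqrt{k'}$. For $k=1$ this ratio is at least $1=\sqrt{k'}$. Again $P(\bb^\circ)\le P(\bb)$.

A minimizer has finite penalty, so \eqref{eq:beat} excludes every $\bb$ with $\kn{\bb-\bb_*}\le\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:upper}]
(a) The hypothesis gives $JL^2\ge cC_0s$, and so $M/s\ge cC_0\nu^{-\gamma}/L^2\to\infty$. Let $\bb\in\Theta(k,R)$ and $\h=\bb-\bb_*$. Then $\h$ has at most $2k$ nonzero entries, so $\kn{\h}\le\sqrt2\|\h\|\le\sqrt2(R+b)$. On this range, $\Gamma_*(1-e^{-\gamma(1+\gamma)\|\h\|^2/2})\ge c\|\h\|^2$. By Lemmas~\ref{lem:loss} and~\ref{lem:bounded}(b), uniformly,
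\[
\frac{G(\beta_0,\bb)-G(\beta_{*0},\bb_*)}{J}\le-(c-C/C_0)\|\h\|^2+o_\PP(1).
\]
For large $C_0$, all points with $G\ge G(\beta_{*0},\bb_*)$ therefore satisfy $\kn{\h}=o_\PP(1)$, uniformly.

A maximizer of the continuous function $G$ exists w.h.p. Indeed, $G(\beta_{*0},\bb_*)>0$, while $G<0$ for $\beta_0>-L/4$, and $G\to0$ uniformly on the compact set $\Theta(k,R)$ as $\beta_0\to-\infty$.

(b) W.h.p.\ $\sum y_i>0$. After maximizing over the intercept, ML maximizes the concave function
\[
Q(\bb)=\frac{\sum_iy_i\z_i^\top\bb}{\sum_iy_i}-\log\Bigl(\frac1n\sum_ie^{\z_i^\top\bb}\Bigr).
\]
We have $\E(y\z)=\nu\bb_*$. By Chebyshev's inequality, $\sum y_i$ and the component of $\sum y_i\z_i$ along $\bb_*$ are within $O_\PP(\sqrt M)$ of their means. The orthogonal component is conditionally normal, with variance $\sum y_i^2=O_\PP(M)$ in each direction. By F2, the first term of $Q$ equals $\bb^\top\bb_*+O_\PP(\sqrt{s/M})$, uniformly on $\Theta(k,R)$.

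Now apply \eqref{eq:ulln2} with $\chi(v)=e^{\min(v,T)}$ and let $T\to\infty$. This gives $n^{-1}\sum_ie^{\z_i^\top\bb}\ge e^{\|\bb\|^2/2}-o_\PP(1)$, uniformly. Hence
\[
Q(\bb)\le b^2/2-\|\bb-\bb_*\|^2/2+o_\PP(1),
\]
whereas $Q(\bb_*)=b^2/2+o_\PP(1)$ by the law of large numbers. This proves consistency. If $k=p$ and $R>b$, the constrained maximizers are interior w.h.p., so by concavity they are the unconstrained ones.
\end{proof}

\subsection{Proof of the exact threshold}

In this subsection the hypotheses of Theorem~\ref{teo:sharp} hold. Thus $J\to\infty$ and $p\asymp JL$. Put
\[
\rho_1=\rho(t(1)),\qquad\tau^2=2(1+\gamma)L,\qquad j_*=\xi p/\tau^2 .
\]
By \eqref{eq:eps},
\begin{equation}\label{eq:ratio}
\frac{\rho_1j_*}{\Gamma_*J}\longrightarrow\frac{\omega}{\omega_c}.
\end{equation}
Let $H(x)=(x-1-\log x)/2$ for $x\ge1$ and $H(x)=0$ for $x<1$. This function is convex, nondecreasing and $\frac12$-Lipschitz, and Chernoff's bound gives $\PP(\chi^2_p\ge px)\le e^{-pH(x)}$. By the definition of $\xi$,
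\begin{equation}\label{eq:sign}
H(x)-\frac{\gamma x}{2(1+\gamma)}\quad\text{is negative for $1<x<\xi$ and positive for $x>\xi$.}
\end{equation}
We shall show that the largest gain at large slopes is asymptotically $\rho_1j_*$. The first two lemmas give the upper bound.

\begin{lemma}\label{lem:cap}
For every $\epsilon>0$ there is $\vartheta\in(0,1)$ such that w.h.p., for all unit vectors $\uu$,
\[
\sum_{\z_i^\top\uu\ge\vartheta\tau}\rho(t(y_i))\le(1+\epsilon)\rho_1j_* .
\]
\end{lemma}

\begin{proof}
Let $x=(1+\epsilon/2)\xi$ and $j=\lceil xp/\tau^2\rceil$. There are $O_\PP(n\nu^3)=o_\PP(J)$ counts larger than two. By B3 it suffices to show that w.h.p., for all $\uu$, the sum of $\min(y_i,2)$ over the half-space $\{\z^\top\uu\ge\vartheta\tau\}$ is less than $j$.

If this fails, the half-space contains disjoint sets of observations $S_1$ and $S_2$, with $y_i\ge1$ on $S_1$ and $y_i\ge2$ on $S_2$, whose sizes satisfy $j_1+2j_2=j$. Then $\|\sum_{S_1\cup S_2}\z_i\|\ge(j-j_2)\vartheta\tau$. By \eqref{eq:tilt}, for given $j_2$, the probability that sets with these responses and this norm exist is at most
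\[
\frac{(n\nu)^{j_1}}{j_1!}\ \frac{(e^{b^2}n\nu^2)^{j_2}}{j_2!}\ \PP\bigl(\chi_p^2\ge(j-j_2)(\vartheta\tau-2b)^2\bigr).
\]
We have $n\nu=Je^{\gamma L}$ and $n\nu^2=Je^{-(1-\gamma)L}$. Since $v^r/r!\le e^v$, the logarithm of the product of the first two factors is at most
\[
\gamma Lj_1-(1-\gamma)Lj_2+O(J)=\gamma Lj-\tau^2j_2/2+o(p).
\]
As $H$ is $\frac12$-Lipschitz, the logarithm of the third factor is at most $-pH(\vartheta^2x)+\tau^2j_2/2+o(p)$. The whole product is therefore at most
\[
\exp\Bigl[p\Bigl\{\frac{\gamma x}{2(1+\gamma)}-H(\vartheta^2x)+o(1)\Bigr\}\Bigr],
\]
uniformly in $j_2$. By \eqref{eq:sign}, this is exponentially small in $p$ if $\vartheta$ is close to one. There are at most $p$ values of $j_2$.
\end{proof}

\begin{lemma}\label{lem:far}
For every $\epsilon>0$ there is $R$ such that w.h.p.\ $G(\beta_0,\bb)\le(1+\epsilon)\rho_1j_*+\epsilon J$ for all $\beta_0$ and all $\|\bb\|\ge R$.
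\end{lemma}

\begin{proof}
Take $\vartheta$ from Lemma~\ref{lem:cap}, and write $\bb=r\uu$ with $\|\uu\|=1$ and $r\ge R$. Define the nondecreasing function $F(v)=f(\beta_0+r\min(v,\vartheta\tau))$, and let $X=F(\vartheta\tau)\le1$ be its maximum.

By \eqref{eq:bounds}, $g(y,\eta)\le C\I_{\{y\ge1\}}f(\eta)^\gamma-cf(\eta)^{1+\gamma}$ for all $y$, with $C\ge c$. For the positive counts with $\z_i^\top\uu\ge\vartheta\tau$ we use instead $g\le\rho(t(y_i))$ and $0\le CF^\gamma-cF^{1+\gamma}$. Lemma~\ref{lem:cap} gives
\[
G\le(1+\epsilon)\rho_1j_*+C\sum_{y_i\ge1}F(\z_i^\top\uu)^\gamma-c\sum_{i\le n}F(\z_i^\top\uu)^{1+\gamma}.
\]
The level sets of $\z\mapsto F(\z^\top\uu)$ are half-spaces. Apply F4 to half-spaces and to their intersections with $\{y\ge1\}$, for which $\Delta=O(pL)=O(JL^2)$, and integrate over the levels. Put $W=e^{bZ-b^2/2}$. By \eqref{eq:tilt} and monotonicity,
\[
\E\bigl[\I_{\{y\ge1\}}F(\z^\top\uu)^\gamma\bigr]\le\nu\,\E F(Z+b)^\gamma=\nu\,\E[WF(Z)^\gamma].
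\]
Thus w.h.p., for all parameters and with new constants that do not depend on $R$,
\begin{equation}\label{eq:far}
G-(1+\epsilon)\rho_1j_*\le C\Delta X^\gamma+Cn\nu\,\E[WF(Z)^\gamma]-3cn\,\E F(Z)^{1+\gamma}.
\end{equation}
Split the first expectation at $Z=T$, for a constant $T$. We set one third of the negative term against each of the three resulting positive terms, using
\begin{equation}\label{eq:young}
v_1x^\gamma-v_2x^{1+\gamma}\le v_1^{1+\gamma}v_2^{-\gamma}\qquad(x\ge0,\ v_1,v_2>0).
\end{equation}

First, $\E F(Z)^{1+\gamma}\ge\bar\Phi(\vartheta\tau)X^{1+\gamma}$. Since $\vartheta<1$, we have $n\bar\Phi(\vartheta\tau)\ge J\nu^{-\zeta}$ for some $\zeta>0$. By \eqref{eq:young}, the term $C\Delta X^\gamma$ leaves at most $C\Delta^{1+\gamma}J^{-\gamma}\nu^{\zeta\gamma}=o(J)$.

Second, applying \eqref{eq:young} pointwise on $\{Z>T\}$ leaves at most $CJ\,\E[W^{1+\gamma}\I_{\{Z>T\}}]$. Fix $T$ so that this is at most $\epsilon J/3$.

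Third, the part $\{Z\le T\}$ leaves at most
\[
Cn\nu F(T)^\gamma-cn\bar\Phi(T+1)F(T+1)^{1+\gamma}.
\]
If $F(T+1)=1$, this is negative for large $n$. Otherwise $F(T)=e^{-r}F(T+1)$, because $T+1\le\vartheta\tau$ for large $n$. Then \eqref{eq:young} bounds it by $CJ\bar\Phi(T+1)^{-\gamma}e^{-\gamma(1+\gamma)R}$, which is at most $\epsilon J/3$ for large $R$.

Hence the right side of \eqref{eq:far} is at most $\epsilon J$.
\end{proof}

The next lemma concerns only Gaussian vectors. It shows that the union bound in Lemma~\ref{lem:cap} is sharp.

\begin{lemma}\label{lem:second}
Fix $x>1$. Let $d\to\infty$, and let the positive integers $j=o(d)$ and $K$ satisfy $j\log K\ge dH(x)$. Take $j$ groups, each of $K$ vectors, all independent and $N_d(\mathbf 0,\mathbf I)$. For $\pi\in\{1,\dots,K\}^j$, let $\mathbf W_\pi$ be the $j\times d$ matrix whose $l$-th row is the $\pi_l$-th vector of group $l$. Then
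\[
D:=\min_\pi\min_{\|\uu\|\le1}\bigl\|\mathbf W_\pi\uu-\sqrt{xd/j}\,\one\bigr\|=o_\PP(\sqrt d).
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law of a $j\times d$ matrix $\mathbf W$ with independent columns $N_j(\mathbf 0,\mathbf I+(x-1)\one\one^\top/j)$. For a nonempty set $U$ of rows, put $q=|U|/j$ and $x_q=1+q(x-1)$, and let $\mathbf Y_U$ be the sum of these rows divided by $|U|^{1/2}$. Under $\mathbb Q$ we have $\mathbf Y_U\sim N_d(\mathbf 0,x_q\mathbf I)$. The likelihood ratio of the rows in $U$, with respect to the standard normal law, is
\[
\Lambda_U=x_q^{-d/2}\exp\bigl\{(1-1/x_q)\|\mathbf Y_U\|^2/2\bigr\}.
\]
Set $\Lambda_\emptyset=1$, and omit the subscript when $U$ contains all rows. Fix $\delta>0$. Call $\mathbf W$ \emph{good} if
\[
|\log\Lambda_U-dH(x_q)|\le\delta d\ \text{ for all }U,\qquad\min_{\|\uu\|\le1}\bigl\|\mathbf W\uu-\sqrt{xd/j}\,\one\bigr\|\le\delta\sqrt d .
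\]
We claim that $\mathbb Q(\text{good})\to1$. Under $\mathbb Q$, $\log\Lambda_U-dH(x_q)$ has the law of $(x_q-1)(\chi_d^2-d)/2$. Each of the $2^j=e^{o(d)}$ conditions on the $\Lambda_U$ therefore fails with probability exponentially small in $d$, uniformly in $U$. Also $\mathbf W=j^{-1/2}\one\mathbf Y^\top+\widetilde{\mathbf W}$, where the centered matrix $\widetilde{\mathbf W}$ is independent of $\mathbf Y$. For $\uu=\mathbf Y/\|\mathbf Y\|$ we have $\|\widetilde{\mathbf W}\uu\|^2\sim\chi^2_{j-1}$, while $\|\mathbf Y\|/\sqrt d\to\sqrt x$ in probability. This gives the last condition and proves the claim.

Return to the standard normal law. Let $N$ be the number of $\pi$ for which $\mathbf W_\pi$ is good, and put $\Xi=j\log K-dH(x)\ge0$. Since $\PP(\text{good})=\E_{\mathbb Q}[\Lambda^{-1}\I_{\text{good}}]$,
\[
\E N\ge\tfrac12e^{\Xi-\delta d}.
\]
Given the rows in $U$, the probability of being good is the conditional $\mathbb Q$-expectation of $(\Lambda_U/\Lambda)\I_{\text{good}}$. It is therefore at most
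\[
e^{-d\{H(x)-H(x_q)-2\delta\}}\le e^{-(1-q)dH(x)+2\delta d},
\]
because $H(x_q)\le qH(x)$ by convexity. For each $\pi$, at most $K^{(1-q)j}$ selections $\pi'$ agree with $\pi$ exactly on $U$, and the other rows of $\mathbf W_{\pi'}$ are independent of $\mathbf W_\pi$. Consequently
\[
\E N^2\le\E N\sum_Ue^{(1-q)\Xi+2\delta d}\le2^je^{\Xi+2\delta d}\,\E N .
\]
It follows that
\[
\PP(D\le\delta\sqrt d)\ge\PP(N>0)\ge\frac{(\E N)^2}{\E N^2}\ge2^{-j-1}e^{-3\delta d}\ge e^{-4\delta d}.
\]
Finally, $D$ is a $1$-Lipschitz function of the Gaussian array. By F1, $\E D\le(\delta+\sqrt{8\delta})\sqrt d$ for large $d$. Since $\delta$ is arbitrary, $\E D=o(\sqrt d)$.
\end{proof}

\begin{lemma}\label{lem:ray}
For every $\epsilon>0$, w.h.p.\ $\sup G\ge(\rho_1-3\epsilon)j_*-\epsilon J$.
\end{lemma}

\begin{proof}
We may assume that $x=(1-\epsilon)\xi>1$. Put $j=\lfloor xp/\tau^2\rfloor$ and $K=\lfloor M/(2j)\rfloor$. Since $j\asymp J$, we have $j=o(p)$ and $(j\log K)/p\to\gamma x/\{2(1+\gamma)\}$. For a small $\delta>0$, put
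\[
d=p-1-\lfloor\delta p\rfloor,\qquad x'=x(1+\delta)^2/(1-\delta).
\]
By \eqref{eq:sign} we can fix $\delta$ so that $j\log K\ge dH(x')$ for large $n$. Note that $\sqrt{x'd/j}=(1+\delta+o(1))\tau$.

Split the orthogonal complement of $\bb_*$ into orthogonal subspaces $E_1$ and $E_2$, of dimensions $d$ and $\lfloor\delta p\rfloor$. Given the responses, the projections of the $\z_i$ on these subspaces are independent and standard normal. W.h.p.\ at least $jK$ responses equal one. Apply Lemma~\ref{lem:second}, with $x'$, to the corresponding projections on $E_1$, and rescale. We obtain a set $S$ of $j$ observations with $y_i=1$, and a vector $\uu_1\in E_1$, such that
\[
\|\uu_1\|\le(1+\delta)^{-1}+o(1),\qquad\sum_{i\in S}(\z_i^\top\uu_1-\tau)^2=o_\PP(p).
\]
The projections on $E_2$ were not used to choose $S$. By F3 there is w.h.p.\ a vector $\uu_2\in E_2$ with $\|\uu_2\|=o_\PP(1)$ and $\z_i^\top\uu_2=\tau-\z_i^\top\uu_1$ for all $i\in S$. So w.h.p.\ $\uu=\uu_1+\uu_2$ satisfies $0<\|\uu\|\le1$ and $\z_i^\top\uu=\tau$ on $S$.

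We now count the other observations with $\z_i^\top\uu\ge\tau$. The covariates of the zeros were not used to construct $\uu$, so the conditional mean number of such zeros is at most $n\bar\Phi(\tau)\le J/\tau=o(J)$. By Lemma~\ref{lem:cap}, applied to $\uu/\|\uu\|$, the number of such positive counts outside $S$ is w.h.p.\ at most $(1+\epsilon)j_*-j\le2\epsilon j_*+1$.

By B3 there is $\eta_1$ with $m(e^{\eta_1})=t(1)$. Take $\bb=r\uu$ and $\beta_0=\eta_1-r\tau$, and let $r\to\infty$. Each observation in $S$ has gain $\rho_1$. The gain of each observation with $\z_i^\top\uu<\tau$ tends to zero, and every other gain is at least $-1$. Hence $\sup G\ge\rho_1j-2\epsilon j_*-1-o_\PP(J)$. The lemma follows, because $j\ge(1-\epsilon)j_*-1$, $\rho_1\le1$ and $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:sharp}]
We have $p/M\to0$ and $p/L^2=o(J)$. Lemma~\ref{lem:bounded}(b) with $k=p$ shows that for every fixed $R$, uniformly in $\beta_0$ and $\|\bb\|\le R$,
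\begin{equation}\label{eq:near}
G(\beta_0,\bb)\le J\bigl\{\Gamma_*e^{-\gamma(1+\gamma)\|\bb-\bb_*\|^2/2}+o_\PP(1)\bigr\}.
\end{equation}
By Lemma~\ref{lem:loss}, $G(\beta_{*0},\bb_*)=J(\Gamma_*+o_\PP(1))$.

(a) Let $\omega<\omega_c$. By \eqref{eq:ratio} and Lemma~\ref{lem:far} with a small $\epsilon$, there is $R$ such that w.h.p.\ $G<G(\beta_{*0},\bb_*)$ whenever $\|\bb\|\ge R$. A maximizer of $G$ then exists w.h.p., as in the proof of Theorem~\ref{teo:upper}(a), and \eqref{eq:near} shows that it is consistent.

(b) Let $\omega>\omega_c$. By \eqref{eq:ratio} and Lemma~\ref{lem:ray} with a small $\epsilon$, there is $\epsilon'>0$ such that w.h.p.\ $\sup G\ge(\Gamma_*+\epsilon')J$. By \eqref{eq:near}, w.h.p.\ no point with $\|\bb\|\le R$ attains this value.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agostinelli et~al.(2019)]{AVY19}
Agostinelli, C., Valdora, M. and Yohai, V.~J. (2019). Initial robust estimation in generalized linear models. \emph{Comput. Statist. Data Anal.} 134, 144--156.

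\bibitem[Basu et~al.(1998)]{BHHJ98}
Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.

\bibitem[Bellec(2018)]{Bellec18}
Bellec, P.~C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

\bibitem[Beyhum and Portier(2022)]{BP22}
Beyhum, J. and Portier, F. (2022). High-dimensional nonconvex lasso-type M-estimators. arXiv:2204.05792.

\bibitem[Bianco et~al.(2023)]{BBC23}
Bianco, A.~M., Boente, G. and Chebi, G. (2023). Asymptotic behaviour of penalized robust estimators in logistic regression when dimension increases. In \emph{Robust and Multivariate Statistical Methods}. Springer.

\bibitem[Boucheron et~al.(2005)]{BBL05}
Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.

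\bibitem[Cand\`es and Sur(2020)]{CS20}
Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 27--42.

\bibitem[Davidson and Szarek(2001)]{DS01}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland.

\bibitem[Derrida(1985)]{Derrida85}
Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, 401--407.

\bibitem[Donoho and Tanner(2009)]{DT09}
Donoho, D.~L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 1--53.

\bibitem[Frieze(1990)]{Frieze90}
Frieze, A.~M. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81, 171--175.

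\bibitem[Glasserman and Li(2021)]{GL21}
Glasserman, P. and Li, M. (2021). Linear classifiers under infinite imbalance. arXiv:2106.05797.

\bibitem[Gordon(1985)]{Gordon85}
Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.

\bibitem[Koriyama and Bellec(2025)]{KB25}
Koriyama, T. and Bellec, P.~C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Loh(2017)]{Loh17}
Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45, 866--896.

\bibitem[Mei et~al.(2018)]{MBM18}
Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.

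\bibitem[Montanari and Saeed(2026)]{MS26}
Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

\bibitem[Owen(2007)]{Owen07}
Owen, A.~B. (2007). Infinitely imbalanced logistic regression. \emph{J. Mach. Learn. Res.} 8, 761--773.

\bibitem[Plan and Vershynin(2013)]{PV13}
Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inform. Theory} 59, 482--494.

\bibitem[Valdora and Agostinelli(2023)]{VA23}
Valdora, M. and Agostinelli, C. (2023). Robust penalized estimators for high-dimensional generalized linear models. arXiv:2312.04661.

\bibitem[Valdora and Yohai(2014)]{VY14}
Valdora, M. and Yohai, V.~J. (2014). Robust estimators for generalized linear models. \emph{J. Statist. Plann. Inference} 146, 31--48.

\bibitem[Valdora and Yohai(2026)]{VY26}
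Valdora, M. and Yohai, V.~J. (2026). Robust estimation in generalized linear models based on the normal quantiles of the probability integral transformation. arXiv:2608.29385.

\bibitem[Zhang et~al.(2017)]{ZWJ17}
Zhang, Y., Wainwright, M.~J. and Jordan, M.~I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11, 752--799.

\end{thebibliography}

\end{document}
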